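# Feedback Stabilization of Polynomial Systems: A Short Proof under Forward Completeness and a Counterexample without It

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this note, we revisit the sum-of-squares conditions of Huang, Camlibel, Carloni and van Waarde for stabilizing polynomial systems from a model or from noisy data. Their data-driven theorem has two conclusions. The first is that the data are informative, meaning that all compatible systems share a controller and a Lyapunov function. We prove it under the original hypotheses by evaluating a quadratic form at one vector, which replaces an S-lemma and three Schur complement steps. The second conclusion, global asymptotic stability, is false as stated. We give a planar system that meets all hypotheses, with exact data or sufficiently small noise, and whose closed loop has finite escape time. Escape is the only obstruction: under the original hypotheses, the origin is globally asymptotically stable if and only if the closed loop is forward complete. The counterexample and the correction also apply to the model-based theorem.

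**Index Terms**—Data-driven control, finite escape time, polynomial systems, sum of squares.

## I. Introduction

Sum-of-squares (SOS) programming makes it possible to search for a controller and a Lyapunov function of a polynomial system at the same time. Such a design is justified in two steps. One first derives a Lyapunov inequality from the SOS constraint, and then derives stability from that inequality. This note concerns both steps for the conditions of Huang, Camlibel, Carloni and van Waarde [1].

In the model-based setting, Prajna, Papachristodoulou and Wu [2] use Lyapunov functions $Z^\top P^{-1}Z$ and obtain global stability when $P$ is constant. In [1, Thm. 1], a global conclusion is stated for state-dependent $P$. Radial unboundedness is replaced there by a decay rate that stays away from zero at infinity. Lyapunov functions that are not radially unbounded were studied earlier by Mironchenko and Wirth [7]. Their stability theorem assumes a forward completeness property [7, Thm. 3.5], and they show that such a function does not by itself exclude finite escape time [7, Ex. 6.1]. This does not settle whether the stronger matrix conditions of [1] exclude it.

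In the data-driven setting, the Lyapunov inequality has to hold for every system that could have produced the measurements. This has been achieved with a matrix S-lemma [3] and with Petersen's lemma [6]. The main theorem of [1], its Theorem 2, relies on a specialized S-lemma from [4], together with three Schur complement steps and a case distinction. We know of no other proof of that theorem. Our argument uses only the description of an ellipsoid by its center and a normalized offset. This description is standard in robust optimization [5] and is used for data-driven control in [6].

The contributions of this note are as follows.

1. We prove the informativity statement of [1, Thm. 2], with unchanged hypotheses, by one evaluation of a quadratic form. No result of [1] or [4] is used.
2. Under the same hypotheses, we prove that the origin is asymptotically stable and attracts every solution that exists for all $t\ge0$. Hence global asymptotic stability is equivalent to forward completeness.
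3. We show that these hypotheses do not imply forward completeness, even when the set of compatible systems has nonempty interior.

We therefore do not prove the global stability claims of [1, Thms. 1 and 2] as printed. They are false, and we prove them under the weakest additional assumption that makes them true.

Section II treats known systems, and Section III contains the proof of the data-driven theorem. Section IV presents the counterexample and a positive example. Section V concludes.

*Notation:* The Euclidean norm is $\|\cdot\|$, and $\operatorname{col}$ stacks vectors. The operator $\operatorname{vec}$ stacks the columns of a matrix, so the Kronecker product satisfies $(a\otimes b)^\top\operatorname{vec}(A^\top)=a^\top Ab$. We write $\mathbb R^{p\times k}[x]$ for the $p\times k$ polynomial matrices in $x$. A polynomial matrix is *SOS* if it equals $Q^\top Q$ for a polynomial matrix $Q$. It is then positive semidefinite at every point. A system is *forward complete* if all its solutions exist for all $t\ge0$. The origin is *globally asymptotically stable* if it is stable and every solution exists for all $t\ge 0$ and tends to zero. Arguments of functions are omitted when they are clear.

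## II. Model-based stabilization

We study the system

$$
\dot x_1=A_1F(x),\qquad \dot x_2=A_2F(x)+B_2G(x)u, \tag{1}
$$

with state $x=\operatorname{col}(x_1,x_2)\in\mathbb R^{n_1+n_2}$, input $u\in\mathbb R^m$, constant matrices $A_1,A_2,B_2$, and $F\in\mathbb R^{n_F}[x]$, $G\in\mathbb R^{n_G\times m}[x]$. Fix a factorization $F=HZ$ with $H\in\mathbb R^{n_F\times p}[x]$ and $Z\in\mathbb R^p[x]$.

**Assumption 1.** The origin is the only zero of $Z$, and $Z(0)=0$.

### A. Previous work

The design in [1] involves constants $\epsilon_1,c,r>0$, polynomials $\epsilon_2,\epsilon_3$ in $x$, and matrices $P\in\mathbb R^{p\times p}[x_1]$ and $L\in\mathbb R^{m\times p}[x]$. They are subject to the following conditions:

- **(a)** $\epsilon_2(x)>0$ for $x\ne0$, and $\epsilon_3(x)>0$ for all $x$;
- **(b)** the function $\rho:=\epsilon_2\|Z\|^2/\epsilon_3$ satisfies $\rho(x)\ge c$ for $\|x\|\ge r$;
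- **(c)** $P-\epsilon_1I$ is SOS.

The Lyapunov function and the controller are

$$
V=Z^\top P^{-1}Z,\qquad K=LP^{-1}Z. \tag{2}
$$

Let $f$ be the vector field of (1) with $u=K(x)$, and write $\dot V:=\frac{\partial V}{\partial x}f$. By (c) and Assumption 1, the functions $V$, $K$ and $f$ are smooth and vanish at the origin. Using also (a), both $V$ and $\rho$ are positive elsewhere. Consequently, the inequality

$$
\dot V(x)\le-\rho(x)\quad\text{for all }x \tag{3}
$$

implies, with $c_0=c/2$, that

$$
\begin{gathered}
V(0)=0,\qquad V(x)>0>\dot V(x)\ \text{ for }x\neq0,\\
\dot V(x)<-c_0\ \text{ for }\|x\|\ge r.
\end{gathered} \tag{4}
$$

The SOS constraints of [1] are built from the parameter vector

$$
v:=\operatorname{col}\big(\operatorname{vec}(A_1^\top),\operatorname{vec}(A_2^\top),\operatorname{vec}(B_2^\top)\big)
$$

and, for $y\in\mathbb R^p$, the polynomial vector

$$
R(x,y):=\begin{bmatrix}
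g\otimes F-2(J_1^\top y)\otimes(HPy)\\
-2(J_2^\top y)\otimes(HPy)\\
-2(J_2^\top y)\otimes(GLy)
\end{bmatrix}. \tag{5}
$$

Here $J_k:=\partial Z/\partial x_k$, and $g$ is the gradient of $y^\top P(x_1)y$ in $x_1$ for fixed $y$. The symmetric matrix $M(x)$ of [1, Eq. (6)] is determined by $y^\top M(x)y=R^\top(x,y)v$.

At $y=P^{-1}Z$ we have $HPy=F$ and $Ly=K$, while the gradients of $V$ in $x_1$ and $x_2$ are $\nabla_1V=2J_1^\top y-g$ and $\nabla_2V=2J_2^\top y$. Thus

$$
R=-\operatorname{col}\big(\nabla_1V\otimes F,\ \nabla_2V\otimes F,\ \nabla_2V\otimes GK\big),
$$

and we recover the identity underlying [1] and [2]:

$$
R^\top(x,y)v=-\dot V(x)\quad\text{at }y=P^{-1}(x_1)Z(x). \tag{6}
$$

### B. A direct approach

According to [1, Lem. 1], (4) implies global asymptotic stability. The proof given there integrates $\dot V$ up to arbitrarily large times, and so presupposes that the solution exists that long. The following lemma is the valid statement. It combines Lyapunov's stability argument [8, Thm. 4.1] with the integral estimate used in [7, Thm. 3.5], and we claim no novelty for it.

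**Lemma 1.** *Let $f$ be locally Lipschitz with $f(0)=0$, and let a continuously differentiable $V$ satisfy (4) for some $c_0,r>0$. Then the origin of $\dot x=f(x)$ is asymptotically stable and attracts every solution defined on $[0,\infty)$. In particular, it is globally asymptotically stable if and only if the system is forward complete.*

*Proof.* Given a sphere centered at the origin, a solution starting close enough to the origin has $V(x(0))$ below the minimum of $V$ on that sphere. Since $V$ does not increase, the solution stays inside the sphere and exists for all $t\ge0$. So the origin is stable.

Any solution defined on $[0,\infty)$ satisfies $\int_0^\infty-\dot V(x(t))\,dt\le V(x(0))$. By (4) and compactness, $-\dot V$ has a positive lower bound outside each open ball centered at the origin. The solution therefore enters every such ball, and stability gives $x(t)\to0$. ∎

We can now state the corrected form of [1, Thm. 1].

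**Theorem 1.** *Suppose that Assumption 1 and conditions (a)–(c) hold, and that*

$$
\begin{bmatrix}M&\epsilon_2P\\ \epsilon_2P&\epsilon_2\epsilon_3I\end{bmatrix} \tag{7}
$$

*is SOS. Then, with the controller (2), the origin of (1) is asymptotically stable and attracts every solution defined on $[0,\infty)$. It is globally asymptotically stable if and only if the closed loop is forward complete.*

*Proof.* By (6), the quadratic form of (7) at $\operatorname{col}(P^{-1}Z,-Z/\epsilon_3)$ equals $-\dot V-2\rho+\rho$. This is nonnegative, so (3) holds and Lemma 1 applies. ∎

## III. Data-driven stabilization

We now turn to the main theorem, in which the parameters of (1) are unknown.

### A. Problem formulation

Samples $x(t_i)$, $u(t_i)$, $\dot x(t_i)$, $i=0,\dots,T-1$, are given. The noise energy needed to explain them with the parameters $v$ is

$$
E(v):=\sum_{i=0}^{T-1}\left\|\dot x(t_i)-\begin{bmatrix}A_1&0\\A_2&B_2\end{bmatrix}\phi_i\right\|^2,
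\qquad
\phi_i:=\begin{bmatrix}F(x(t_i))\\G(x(t_i))u(t_i)\end{bmatrix}.
$$

For a known bound $\Phi_{11}\ge0$, the set of compatible systems is $\Sigma:=\{v\mid E(v)\le\Phi_{11}\}$. The true parameter vector $v_s$ is assumed to lie in $\Sigma$. The next definition and assumption are those of [1].

**Definition 1.** The data are *informative for stabilization* if one continuously differentiable $V$, one continuous controller $K$ with $K(0)=0$, and one pair $c_0,r>0$ satisfy (4) for every $v\in\Sigma$.

**Assumption 2.** The vectors $\phi_0,\dots,\phi_{T-1}$ span $\mathbb R^{n_F+n_G}$.

### B. A short proof

By Assumption 2, the quadratic part $v^\top Dv$ of $E(v)$ is positive definite. Let $\hat v$ be the minimizer of $E$, and put $\delta:=\Phi_{11}-E(\hat v)$. Completing the square gives

$$
\Sigma=\{v\mid (v-\hat v)^\top D(v-\hat v)\le\delta\}, \tag{8}
$$

and $\delta\ge0$ because $v_s\in\Sigma$. With $s(x,y):=R^\top(x,y)\hat v$, define

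$$
S(x,y):=\begin{bmatrix}
s&\sqrt\delta\,R^\top&\epsilon_2y^\top P\\
\sqrt\delta\,R&sD&0\\
\epsilon_2Py&0&\tfrac12\epsilon_2\epsilon_3I
\end{bmatrix}. \tag{9}
$$

This is exactly the matrix in [1, Thm. 2]. There it is expressed through the symmetric matrix $N$ whose quadratic form at $\operatorname{col}(1,v)$ is $\Phi_{11}-E(v)$. In that notation, $D=-N_{22}$, $\hat v=-N_{22}^{-1}N_{21}$ and $\delta=N_{11}-N_{12}N_{22}^{-1}N_{21}$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 and conditions (a)–(c) hold, and that $S$ is SOS. Then the data are informative for stabilization. For every system in $\Sigma$ with the controller (2), the origin is asymptotically stable and attracts every solution defined on $[0,\infty)$. It is globally asymptotically stable if and only if that closed loop is forward complete.*

*Proof.* Fix $v\in\Sigma$ and $x$, and set $y=P^{-1}Z$. By (8), we can write $v=\hat v+\sqrt\delta\,\theta$ with $\theta^\top D\theta\le1$, taking $\theta=0$ if $\delta=0$. Since $S$ is positive semidefinite, its diagonal entry $s$ is nonnegative. For

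$$
\xi:=\operatorname{col}(1,\ \theta,\ -2Z/\epsilon_3),
$$

the relation $Py=Z$ gives

$$
\begin{aligned}
0\le\xi^\top S\xi&=s+2\sqrt\delta\,R^\top\theta+s\,\theta^\top D\theta-4\rho+2\rho\\
&\le2\big(s+\sqrt\delta\,R^\top\theta-\rho\big)=2\big(R^\top v-\rho\big).
\end{aligned} \tag{10}
$$

By (6), this is (3). Hence (4) holds for every $v\in\Sigma$ with the same $V$, $K$, $c_0$ and $r$, so the data are informative. Lemma 1 gives the remaining statements. ∎

**Remark 1.** The proof also covers the variant with prior knowledge in [1, Rem. 1]. Suppose that the entries $v_\alpha$ are known, and complete the square in the remaining entries $v_{\hat\alpha}$ only. Let $\hat v$ consist of $v_\alpha$ and the resulting minimizer. The matrix in [1, Eq. (32)] is then (9), with $R_{\hat\alpha}$ in place of $R$ in the off-diagonal blocks. Since $R^\top v=s+\sqrt\delta\,R_{\hat\alpha}^\top\theta$, the computation (10) carries over.

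When $Z(x)=x$, there are two simple ways to guarantee forward completeness. The first is a linear constraint on $P$. The second permits Lyapunov functions that are not radially unbounded.

**Corollary 1.** *In the setting of Theorem 1, Theorem 2 or Remark 1, let $Z(x)=x$. The origin of the closed loop under consideration is globally asymptotically stable if either of the following holds:*

1. *the diagonal entry $P_{ii}$ is constant for each entry $x_{1,i}$ of $x_1$ that occurs in $P$;*
2. *there is a $\kappa>0$ such that $x_1^\top A_1F(x)\le\kappa(1+\|x_1\|^2)(1+V(x))$ for all $x$.*

*Proof.* Along a solution, $V\le V_0:=V(x(0))$, and hence $\|x\|^2\le\lambda_{\max}(P(x_1))V_0$. To exclude escape, it suffices to bound the variables occurring in $P$ on bounded time intervals. In the first case, the Cauchy–Schwarz inequality gives $x_{1,i}^2\le P_{ii}\,x^\top P^{-1}x\le P_{ii}V_0$. In the second case, $\frac{d}{dt}\log(1+\|x_1\|^2)\le2\kappa(1+V_0)$. ∎

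In all four examples of [1], $Z(x)=x$ and the reported $P$ meets the first condition. Their conclusions therefore stand, given the reported SOS certificates, which we have not recomputed.

## IV. Illustrative examples

The first example shows that forward completeness cannot be dropped from Theorem 1 or Theorem 2. The second illustrates Corollary 1. Neither is needed for the proofs above. Both concern the planar system

$$
\dot x_1=q\,(5x_2-x_1),\qquad \dot x_2=u,\qquad q:=1+x_1^2. \tag{11}
$$

We take

$$
Z=x,\qquad H=\begin{bmatrix}5x_1x_2-q&5\end{bmatrix},\qquad F=HZ=q(5x_2-x_1),\qquad G=1,
$$

so that $v_s=\operatorname{col}(1,0,1)$. Let $\epsilon_1=\epsilon_2=1$ and $\epsilon_3=2q$. Assumption 1 and condition (a) clearly hold. Condition (b) holds because $\rho=\|x\|^2/(2q)\ge1/4$ for $\|x\|\ge1$.

**Example 1.** Choose

$$
P=\operatorname{diag}(q,q^2),\qquad
L=q^2\begin{bmatrix}-5&\ 2x_1(5x_2-x_1)-q-x_2^2\end{bmatrix}.
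$$

Condition (c) holds, since $P-I=\operatorname{diag}(x_1^2,\,2x_1^2+x_1^4)$. The functions in (2) are

$$
V=\frac{x_1^2}{q}+\frac{x_2^2}{q^2},\qquad
K=-5qx_1+(10x_1x_2-3x_1^2-x_2^2-1)x_2.
$$

*The closed loop has finite escape time.* In the region $\mathcal C:=\{x\mid x_1>3,\ x_2>2x_1\}$ we have $\dot x_1\ge9qx_1\ge9x_1^3$, so no solution leaves through $x_1=3$. On the other edge, where $x_2=2x_1$ and $x_1\ge3$,

$$
\dot x_2-2\dot x_1=(21x_1^3-7x_1)-18(x_1^3+x_1)=x_1(3x_1^2-25)>0.
$$

A solution starting in $\mathcal C$ thus stays there as long as it exists. It satisfies $\frac{d}{dt}x_1^{-2}\le-18$ with $x_1^{-2}(0)<1/9$, so it escapes to infinity before $t=1/162$.

*The model-based constraint holds.* Introduce the polynomial vector

$$
z:=\operatorname{col}(y_1,\ x_1y_1,\ qy_2,\ qx_1y_2,\ qx_2y_2).
$$

Substituting in (5) and using $q^2y_1y_2=z_1z_3+z_2z_4$, we find that the entries of $R$ are

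$$
\begin{aligned}
R_1&=2(z_1^2+z_2^2)+4z_4(5z_5-z_4)-10(z_1z_3+z_2z_4),\\
R_2&=2(z_1z_3+z_2z_4)-10z_2z_5-10z_3^2,\\
R_3&=2(z_3^2+z_4^2+z_5^2)-4z_4(5z_5-z_4)+10(z_1z_3+z_2z_4).
\end{aligned}
$$

Hence $R_j=z^\top C_jz$ for constant symmetric matrices $C_j$, and $R^\top v_s=R_1+R_3=2\|z\|^2$. For $\eta\in\mathbb R^2$, put $\tilde\eta:=\operatorname{col}(\eta_1,x_1\eta_1,\eta_2,x_1\eta_2,0)$. Then

$$
\tilde\eta^\top z=\eta^\top Py,\qquad \|\tilde\eta\|^2=q\|\eta\|^2. \tag{12}
$$

The quadratic form of (7) at $\operatorname{col}(y,\eta)$ is therefore

$$
\|z\|^2+\|\tilde\eta\|^2+\|z+\tilde\eta\|^2.
$$

This is a sum of squares of polynomials that are linear in $(y,\eta)$, so (7) is SOS.

*The data-driven constraint holds.* Fix any state and input samples that satisfy Assumption 2. Two samples with $F(x(t_0))\ne0$, $u(t_0)=0$ and $u(t_1)\neq0$ are enough. This fixes $D>0$. We show that $S$ is SOS for every sufficiently small $\Phi_{11}\ge0$ and all derivative samples with $E(v_s)\le\Phi_{11}$.

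Let $\Delta:=\sum_{j=1}^3(\hat v-v_s)_jC_j$, so that $s=z^\top(2I+\Delta)z$, and let $C:=\begin{bmatrix}C_1&C_2&C_3\end{bmatrix}$. By (12), the quadratic form of $S$ at $\operatorname{col}(a,b,\eta)\in\mathbb R^{1+3+2}$ equals

$$
\|az+\tilde\eta\|^2+
\begin{bmatrix}az\\ b\otimes z\end{bmatrix}^\top
\underbrace{\begin{bmatrix}I+\Delta&\sqrt\delta\,C\\ \sqrt\delta\,C^\top&D\otimes(2I+\Delta)\end{bmatrix}}_{=:\,\Gamma}
\begin{bmatrix}az\\ b\otimes z\end{bmatrix}. \tag{13}
$$

By (8), $(v_s-\hat v)^\top D(v_s-\hat v)\le\delta\le\Phi_{11}$. Thus $\delta$ and $\Delta$ tend to zero with $\Phi_{11}$, uniformly over the admissible noise. The constant matrix $\Gamma$ then tends to $\operatorname{diag}(I,2D\otimes I)>0$, so it is positive definite for small $\Phi_{11}$. Factoring $\Gamma$ turns (13) into a sum of squares of polynomials that are linear in $(a,b,\eta)$. Hence $S$ is SOS. If $E(v_s)<\Phi_{11}$, then $\delta>0$ and $\Sigma$ has nonempty interior.

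All hypotheses of [1, Lem. 1, Thm. 1 and Thm. 2] are therefore met, while the origin of the true closed loop is not globally asymptotically stable.

**Example 2.** For the same system (11), choose instead

$$
P=\operatorname{diag}(q,1),\qquad L=\begin{bmatrix}-5&-1\end{bmatrix}.
$$

Then (c) holds, and $R_1=2qy_1^2-10y_1y_2$ and $R_3=10y_1y_2+2y_2^2$ give $M=2P$. The quadratic form of (7) at $\operatorname{col}(y,\eta)$ is

$$
y^\top Py+(y+\eta)^\top P(y+\eta)+\eta^\top(2qI-P)\eta.
$$

Since $P$ and $2qI-P$ are SOS, Theorem 1 applies. The function $V=x_1^2/q+x_2^2$ is the textbook example of one that is not radially unbounded [8], and it also appears in [1]. Nevertheless,

$$
x_1A_1F(x)=qx_1(5x_2-x_1)\le\tfrac{25}{4}qx_2^2\le\tfrac{25}{4}qV.
$$

By the second condition of Corollary 1, the controller $K=-5x_1/q-x_2$ makes the origin globally asymptotically stable.

## V. Conclusion

The data-driven constraint of [1] yields a common Lyapunov inequality through the single computation (10). This proves informativity, local asymptotic stability, and convergence of all solutions that exist for all positive time, under the original hypotheses. Global asymptotic stability holds exactly when the closed loop is also forward complete, which those hypotheses do not guarantee. It would be useful to have constraints that exclude escape, are convex in $P$ and $L$, and admit a large class of Lyapunov functions that are not radially unbounded.
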